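# Non-linearity Delays Over-smoothing by at Most a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Oono and Suzuki proved that a layer of a ReLU graph neural network multiplies the distance to the space of over-smoothed signals by at most $s\lambda$, where $s$ and $\lambda$ are norms of the weights and of a symmetric aggregation matrix. Multiplying such one-layer bounds can give no decay on directed or layer-dependent graphs, even when the linear network collapses quickly. We prove a multi-layer inequality in terms of the norm of the *product* of the aggregation matrices. For doubly stochastic aggregation on $N$ nodes, suppose that $L$ linear layers always remove a fraction $\gamma$ of the squared distance. Then $L$ layers with arbitrary 1-Lipschitz updates, of any width, remove at least a fraction $\gamma/\min\{L,140\log N\}$. We construct ReLU networks showing that this denominator has the optimal order. We also replace the product of the weight norms by an optimal joint constant, bound the over-smoothing rate on every directed graph by its mixing time, and determine the exact threshold on dense directed Erdős–Rényi graphs.

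## 1 Introduction

Deep graph neural networks (graph NNs) tend to give different nodes nearly the same representation. The basic theorem on this *over-smoothing* is due to Oono and Suzuki (2020). For a layer $f_l(X)=\mathrm{MLP}_l(PX)$ with symmetric $P$, it states that
$$d_{\mathcal M}(f_l(X))\le s_l\lambda\, d_{\mathcal M}(X).\tag{1}$$
Here $\mathcal M$ is the space of over-smoothed signals, $s_l$ is the product of the spectral norms of the layer's weights, and $\lambda$ is the norm of $P$ transverse to $\mathcal M$.

For a linear network, what matters is the norm of $P_L\cdots P_1$. With one symmetric matrix, this equals the product of the norms. With directed edges, attention or edge sampling, every factor can have norm one while the product is small. A non-linearity between the factors can change the direction of the signal, so it is not clear that a small product has any consequence.

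We show that it does, and determine by how much. Our contributions are the following.

- We prove a multi-layer inequality that contains (1) and needs no symmetry. It shows that non-linearity reduces the information loss by at most a logarithmic factor (Theorem 1).
- We show that this factor is attained up to a constant (Theorem 2).
- We replace $\prod_l s_l$ by a constant that can be exponentially smaller, also on undirected graphs, and prove its optimality (Propositions 1 and 2).
- For any row-stochastic aggregation with mixing time $\tau$, we prove over-smoothing when $s\le 1+c/(\tau\log N)$ (Theorem 3). On dense directed Erdős–Rényi graphs, the non-linear threshold is asymptotically half the linear one (Theorem 4).

## 2 Related Work

**Non-linear Graph NNs.** Cai and Wang (2020) extended (1) to the Dirichlet energy and Leaky ReLU. Zhang et al. (2026) allow non-symmetric, layer-dependent aggregation and more activations. Their criterion still multiplies one-layer norms. Wu et al. (2023) treat attention on undirected graphs, assuming that products of the entrywise absolute weights are bounded. Their argument uses a positive lower bound on the attention coefficients and does not compare the non-linear rate with the linear one.

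**Linear and Local Analyses.** Chen et al. (2025) find the exact normalized rate for non-symmetric aggregation with the identity activation. In the theory of coupled maps, Lu et al. (2007) use products of the coupling matrices to study synchronization near a synchronized orbit. Wu (2006) gives global criteria that multiply one-step coefficients. Our bound is global and depends on the product.

**Techniques.** Our weight constant follows the idea of certifying Lipschitz bounds by quadratic forms (Fazlyab et al., 2019). Bounding a distance by the logarithm of a transition probability is in the spirit of the Varopoulos–Carne bound and its martingale proof (Peyre, 2008). We use an inequality of Bercu and Touati (2008) and need no reversibility. To turn our examples into ReLU networks, we use the universality theorem of Goujon (2026).

## 3 Problem Setting and Main Result

### 3.1 Notation

We write $[N]=\{1,\dots,N\}$, $\mathbf 1$ for the all-one vector, and $X_i$ for the $i$-th row of $X$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_{\mathrm F}$ the Frobenius norm. The matrix $|W|$ is the entrywise absolute value of $W$. For a random vector, $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$. Logarithms are natural, and $\sigma$ is ReLU.

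### 3.2 Dynamical System

We study
$$X^{(l)}=F_l(P_lX^{(l-1)})\in\mathbb R^{N\times C},\qquad l\in[L],$$
where the Lipschitz map $F_l:\mathbb R^C\to\mathbb R^C$ acts on each row. Let $U\subset\mathbb R^N$ be a subspace of dimension $M$, with $1\le M<N$. The first two assumptions are those of Oono and Suzuki.

**Assumption 1.** $U$ has an orthonormal basis $e_1,\dots,e_M$ of non-negative vectors.

**Assumption 2.** $P_lU\subset U$ for every $l$.

If $\mathbf 1\in U$, the maps $F_l$ are arbitrary, so biases and sigmoids are allowed. Otherwise we require $F_l(ax)=aF_l(x)$ for $a\ge0$. This holds for the *ReLU MLP* of (1),
$$F_l(x)=\sigma(\cdots\sigma(\sigma(x)W_{l1})W_{l2}\cdots W_{lH_l}),\qquad s_l=\prod_h\|W_{lh}\|.$$

Let $\Pi$ be the orthogonal projection onto $U^\perp$, and let $\mathcal M=U\otimes\mathbb R^C$. The distance to $\mathcal M$ is $d_{\mathcal M}(X)=\|\Pi X\|_{\mathrm F}$. We set
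$$\lambda_l=\|\Pi P_l\|,\qquad \lambda_{1:L}=\|\Pi P_L\cdots P_1\|\le\prod_l\lambda_l .$$

We measure the weights by the *joint gain* $S$. It is the infimum of all $b\geq0$ for which there are $C\times C$ matrices $B_0=bI,\ B_1,\dots,B_{L-1},\ B_L=I$ with
$$\|(F_l(y)-F_l(y'))B_l\|\le\|(y-y')B_{l-1}\|\quad\text{for all }y,y',l.\tag{2}$$
Scalar matrices $B_l$ give $S\le\prod_l\operatorname{Lip}(F_l)$. In particular, $S\le\prod_ls_l$ for ReLU MLPs.

The multi-layer bound needs the aggregations to be averages. Put $e=\sum_me_m$.

**Assumption 3.** The vector $e$ is positive, each $P_l$ is non-negative, and $P_lu=P_l^\top u=u$ for all $u\in U$.

Under this assumption, let $N_e=\max_i e(i)^{-2}$, which is at least 2. For doubly stochastic matrices and $U=\operatorname{span}(\mathbf 1)$, we have $N_e=N$.

### 3.3 Main Result

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $X^{(0)}$ be any input.*

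*(a) We have $d_{\mathcal M}(X^{(L)})\le S\,\lambda_1\cdots\lambda_L\,d_{\mathcal M}(X^{(0)})$.*

*(b) If Assumption 3 also holds, then*
$$d_{\mathcal M}(X^{(L)})^2\le S^2\left(1-\frac{1-\lambda_{1:L}^2}{\min\{L,\ 140\log N_e\}}\right)d_{\mathcal M}(X^{(0)})^2 .$$

Part (a) implies (1), and the two parts agree when $L=1$. The main point is the logarithmic term in (b).

To obtain it, we send two independent random walkers from the output layer to the input layer. In this direction, the non-linearities can only increase the distance between their features. The walkers can therefore meet only through a martingale fluctuation, whose variance is controlled by the information the network has lost. If that loss is small, meeting is exponentially unlikely. But if the linear network mixes, they meet with probability of order at least $1/N_e$. Appendix A gives the proof.

**Corollary 1.** *Under Assumptions 1–3, divide the layers into $m$ groups of $T$ consecutive layers. If the product of the matrices in each group has norm at most $\lambda\le1$ on $U^\perp$, then*
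$$d_{\mathcal M}(X^{(mT)})^2\le S^2\left(1-\frac{1-\lambda^2}{\min\{T,140\log N_e\}}\right)^md_{\mathcal M}(X^{(0)})^2 .$$

The denominator is necessary (Appendix B).

**Theorem 2.** *Let $k\ge100$ be an integer and $U=\operatorname{span}(\mathbf 1)$. In each case below, there are doubly stochastic matrices $P_l$, ReLU MLPs with $s_l\le1$, and an input $X^{(0)}\notin\mathcal M$ with the stated properties.*

*(a) For every $L>k$ and every multiple $N$ of $16^k$:*
$$\lambda_{1:L}^2\le\tfrac12,\qquad d_{\mathcal M}(X^{(L)})^2\ge\left(1-\tfrac{35}k\right)d_{\mathcal M}(X^{(0)})^2 .$$

*(b) For every $T>k$ and some $N\le \exp(k^2)$: the hypothesis of Corollary 1 holds with $\lambda^2=0.95$ and $m=\lfloor k/100\rfloor$, yet $d_{\mathcal M}(X^{(mT)})^2\ge\frac12d_{\mathcal M}(X^{(0)})^2$.*

For $N$ a power of two, take $k=\min\{L-1,\lfloor\log_{16}N\rfloor\}$. Once $k\geq100$, part (a) shows that any valid denominator in Theorem 1(b) is at least $k/70$. Thus $\min\{L,\log N\}$ is the correct order. Part (b) shows that a ReLU network can survive an unbounded number of linear mixing periods.

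The weight factor is also optimal (Appendix C).

**Proposition 1.** *Let $F_1,\dots,F_L$ be positively homogeneous and Lipschitz, each with a range that spans $\mathbb R^C$. For every $\varepsilon>0$, there are $N$, $U$ and symmetric matrices $P_l$ satisfying Assumptions 1 and 2 with $\lambda_l\le1$, and an input with $d_{\mathcal M}(X^{(0)})\le1$ and $d_{\mathcal M}(X^{(L)})\ge S-\varepsilon$.*

## 4 Application to GCN

A graph convolutional network (GCN) has $F_l(x)=\sigma(xW_l)$. On an undirected graph with the usual symmetric normalization, Theorem 1(a) replaces $(s\lambda)^L$ by $S\lambda^L$. The joint gain improves on both measures of the weights used in earlier work (Appendix C).

**Proposition 2.** *For a GCN, $S\le\min\big\{\prod_l\|W_l\|,\ \big\||W_1|\cdots|W_L|\big\|\big\}$.*

The improvement can be exponential. Let $W_l=D^{-1}OD$, where $O$ is a normalized Hadamard matrix and $D$ is positive, diagonal and not scalar. Both quantities on the right grow exponentially in $L$. Choosing the intermediate $B_l$ proportional to $D^{-1}$ gives $S\le\|D\|\|D^{-1}\|$.

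On directed graphs, aggregation is usually row-stochastic. The next theorem needs neither a common stationary distribution nor a lower bound on the entries (Appendix D).

**Theorem 3.** *Let the $P_l$ be row-stochastic and $U=\operatorname{span}(\mathbf 1)$. Suppose that in each product $P_{m\tau}\cdots P_{(m-1)\tau+1}$, any two rows are within total variation distance $1/2$. Then, for arbitrary Lipschitz maps $F_l$,*
$$d_{\mathcal M}(X^{(L)})\le\sqrt N\,S\,\exp\left(-\frac{\lfloor L/\tau\rfloor}{130\log(16N)}\right)d_{\mathcal M}(X^{(0)}).$$
*In particular, the distance decays exponentially if $\sup_l\operatorname{Lip}(F_l)<\exp\big(1/(130\,\tau\log(16N))\big)$.*

The theorem is deterministic, so it also applies to the attention matrices produced during a forward pass.

As an example, take the walk on $\mathbb Z_{2n}$ that moves from $x$ to $x+1$ with probability $1-1/n$ and to $-x$ otherwise. Its matrix is doubly stochastic and maps the indicator of $\{x+1,-x\}$ to that of $\{x,-x-1\}$. Hence $\lambda_l=1$, and products of one-layer norms give no decay even at $s=1$. The walk has $\tau=O(n)$ (Diaconis et al., 2000). Theorem 3 therefore gives exponential over-smoothing for $s\le1+c/(n\log n)$, with a universal $c>0$.

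## 5 Asymptotic Behavior on Directed Erdős–Rényi Graph

Non-linearity changes the rate on natural graphs as well. Include each directed edge independently with probability $p$, add all self-loops, and let $P$ be the row-normalized adjacency matrix. Set $P_l=P$, $U=\operatorname{span}(\mathbf 1)$ and $s_0=\sqrt{Np/(1-p)}$.

**Theorem 4.** *Fix $p,\varepsilon\in(0,1)$. With probability tending to one as $N\to\infty$, the following hold.*

*(a) Every network with $\sup_l\operatorname{Lip}(F_l)\le(1-\varepsilon)s_0/2$ approaches $\mathcal M$ exponentially.*

*(b) Some ReLU MLP $F$ with $s\le(1+\varepsilon)s_0/2$ satisfies $F(PX)=X$ for some $X\notin\mathcal M$.*

*(c) Every linear network $F_l(x)=xW_l$ with $\sup_l\|W_l\|\le(1-\varepsilon)s_0$ approaches $\mathcal M$ exponentially.*

The proof is in Appendix E.

## 6 Discussion

**What Remains Open.** Theorem 1(b) is sharp, but we have not shown that its iteration is. Suppose each group of $T$ linear layers contracts by a fixed factor. Corollary 1 and Theorem 2(b) place the worst-case halving depth between the orders $T\min\{T,\sqrt{\log N}\}$ and $T\min\{T,\log N\}$. We do not know whether Theorem 3 needs its logarithm when all $P_l$ are equal.

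**Scope of the Lower Bounds.** Theorems 2 and 4(b) use deep MLPs within a layer, as (1) permits. We do not claim them for plain GCNs. Proposition 1 uses signed, layer-dependent matrices, so $S$ need not be optimal on a particular graph.

**Limitations.** Like (1), our bounds concern the unnormalized distance. When $\mathbf 1\notin U$, some restriction on $F_l$ is unavoidable, since a map with $F_l(0)\ne0$ sends the zero signal out of $\mathcal M$.

## 7 Conclusion

We extended the Oono–Suzuki inequality from the norms of single layers to joint quantities of the whole network. Under averaging aggregation, a non-expansive network loses at least an inverse-logarithmic fraction of what the linear network is guaranteed to lose. ReLU networks attain this fraction up to a constant.

## A Proof of Theorem 1

Let $K_1,\dots,K_L$ be stochastic matrices on a finite set, and let $x_0,\dots,x_L$ map this set into a Euclidean space. Put $y_l=K_lx_{l-1}$. We call $(x_l)$ a *contracting sequence* if
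$$\|x_l(i)-x_l(j)\|\le\|y_l(i)-y_l(j)\|\quad\text{for all }i,j,l.\tag{3}$$

Run a Markov chain $\xi_L,\xi_{L-1},\dots,\xi_0$ with $\xi_{l-1}\sim K_l(\xi_l,\cdot)$. Define
$$V_l=\operatorname{Var}x_l(\xi_l),\qquad \Delta_l=x_{l-1}(\xi_{l-1})-y_l(\xi_l),\qquad Q=\sum_l\big(\|\Delta_l\|^2+\mathbb E[\|\Delta_l\|^2\mid\xi_l]\big).$$
The $\Delta_l$ are martingale differences as $l$ decreases. Let $\nu=\mathbb E\sum_l\|\Delta_l\|^2$, and let $\nu_i$ be the same expectation for the chain started at $\xi_L=i$. Thus $\mathbb EQ=2\nu$.

A variance is half the mean squared distance between two independent copies. So (3) implies that $x_l$ has no larger variance than $y_l$ under any distribution. Consequently,
$$\mathbb E\|\Delta_l\|^2=V_{l-1}-\operatorname{Var}y_l(\xi_l)\le V_{l-1}-V_l,\qquad \nu\le V_0-V_L.\tag{4}$$

**Lemma 1.** *Let $\xi,\xi'$ be independent chains started at $i,j$, and let $d=\|x_L(i)-x_L(j)\|$. For $v>0$, let $\mathcal E$ be the event $\{\xi_0=\xi_0',\ Q+Q'\le v\}$. Then*
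$$\Pr(\mathcal E)\le \exp\left(-\frac{d^2}{4v}\right).\tag{5}$$
*If $32v\le d^2$, then also*
$$\Pr(\mathcal E)\le\frac{4(\nu_i+\nu_j)}{d^2}\exp\left(-\frac{d^2}{64v}\right).\tag{6}$$

*Proof.* Let $D_l=x_l(\xi_l)-x_l(\xi'_l)$. Let $w_l$ be the unit vector along $y_l(\xi_l)-y_l(\xi_l')$, or zero if this difference vanishes. The variables $m_l=\langle w_l,\Delta_l'-\Delta_l\rangle$ are martingale differences. By (3),
$$\|D_{l-1}\|\ge\langle w_l,D_{l-1}\rangle=\|y_l(\xi_l)-y_l(\xi_l')\|-m_l\ge\|D_l\|-m_l .$$
On $\mathcal E$ we have $D_0=0$. Therefore, on $\mathcal E$,
$$\sum_lm_l\ge d,\qquad \Sigma:=\sum_l\big(m_l^2+\mathbb E[m_l^2\mid\xi_l,\xi_l']\big)\le2(Q+Q')\le2v .$$

We now use the argument of Bercu and Touati. For real $z$, we have $\exp(z-z^2/2)\le1+z+z^2/2$. Successive conditioning gives $\mathbb E\exp(\theta\sum_lm_l-\theta^2\Sigma/2)\le1$. Markov's inequality with $\theta=d/(2v)$ yields (5).

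For (6), stop when the partial sum first reaches $d/2$. Since $\mathbb E(\sum_lm_l)^2\le\nu_i+\nu_j$, Kolmogorov's inequality bounds the probability of stopping by $4(\nu_i+\nu_j)/d^2$. On $\mathcal E$, each $|m_l|$ is at most $\sqrt{2v}\le d/4$. So the increments after stopping sum to at least $d/4$. Apply the exponential bound to these increments, conditionally on the past, with $d/4$ in place of $d$. ∎

For the next two lemmas, suppose that every $\xi_l$ has the same positive distribution $\pi$. Suppose also that $K_L\cdots K_1$ has norm at most $\lambda\le1$ on the mean-zero functions in $L^2(\pi)$. Its adjoint is $f\mapsto\mathbb E[f(\xi_L)\mid\xi_0]$, so
$$\mathbb E\operatorname{Var}(x_L(\xi_L)\mid\xi_0)\ge(1-\lambda^2)V_L.\tag{7}$$

**Lemma 2.** *If $n\ge\log2$ and $\min_i\pi_i\ge \exp(-n)$, then $(1-\lambda^2)V_0\le140\,n\,(V_0-V_L)$.*

*Proof.* Take two independent chains started from $\pi$. Reweight their joint law by the density $1_{\{\xi_0=\xi_0'\}}/\pi_{\xi_0}$, which is at most $\exp(n)$. Write $\tilde{\mathbb E}$ for the new expectation. Each path keeps its original law, and the two paths are independent given their common endpoint.

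Let $d=\|x_L(\xi_L)-x_L(\xi_L')\|$. By (7), $\tilde{\mathbb E}d^2\ge2(1-\lambda^2)V_L$. We bound this expectation from above in two parts.

The event $Q+Q'>d^2/(64n)$ contributes at most $64n\,\tilde{\mathbb E}(Q+Q')=256n\nu$.

On its complement, apply (6) with $v=d^2/(64n)$ to each starting pair with $d>0$. This is allowed because $n\ge1/2$. The contribution is at most
$$\exp(n)\sum_{i,j}\pi_i\pi_j\cdot4(\nu_i+\nu_j)\exp(-n)=8\nu .$$

By (4), we obtain $(1-\lambda^2)V_L\le(128n+4)(V_0-V_L)$. Hence $(1-\lambda^2)V_0\le(128n+5)(V_0-V_L)$, and $128n+5\le140n$. ∎

**Lemma 3.** *If $L\ge2$, then $(1-\lambda^2)V_0\le L(V_0-V_L)$.*

*Proof.* The case $V_0=0$ is trivial, so normalize $V_0=1$. We may assume $V_L>1/2$, since otherwise the right side is at least one. Let $a(Z)=(\mathbb E\operatorname{Var}(Z\mid\xi_0))^{1/2}$, which is a seminorm. We prove by induction that
$$a(x_l(\xi_l))^2\le l\,V_l(1-V_l).$$
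This is clear for $l=0$.

For the step, put $x=x_{l-1}(\xi_{l-1})$, $y=y_l(\xi_l)$, $V=\operatorname{Var}y$ and $c=V/V_{l-1}$. Since $y=\mathbb E[x\mid\xi_l]$, we have $\operatorname{Var}(y-cx)=V(1-c)$. The triangle and Cauchy–Schwarz inequalities give
$$\frac{a(y)^2}{V}\le\Big(\sqrt{(l-1)\,c\,(1-V_{l-1})}+\sqrt{1-c}\Big)^2\le l(1-V).$$
By (3), $a(x_l(\xi_l))\le a(y)$. Also $V(1-V)\le V_l(1-V_l)$, because $1/2<V_l\le V$. This completes the induction. Combining the case $l=L$ with (7) proves the lemma. ∎

*Proof of Theorem 1.* Fix matrices satisfying (2) with $B_0=bI$. The supports $I_m$ of the $e_m$ are disjoint, since these vectors are non-negative and orthogonal. Lagrange's identity gives
$$d_{\mathcal M}(X)^2=\sum_m\sum_{\substack{i,j\in I_m\\ i<j}}\|e(j)X_i-e(i)X_j\|^2+\sum_{i:\,e(i)=0}\|X_i\|^2 .$$
If $F_l$ is homogeneous, the factors $e(i),e(j)$ pass through $F_l$, and $F_l(0)=0$. If $\mathbf 1\in U$, these two factors are equal and the last sum is empty. In both cases, (2) applies term by term. Using also $\Pi P_l=\Pi P_l\Pi$, we get
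$$d_{\mathcal M}(X^{(l)}B_l)\le d_{\mathcal M}(P_lX^{(l-1)}B_{l-1})\le\lambda_l\,d_{\mathcal M}(X^{(l-1)}B_{l-1}).$$
Iterating and letting $b\downarrow S$ proves (a).

Under Assumption 3, each $P_l$ is block diagonal with blocks $I_m$. On one block, define
$$\pi_i=e(i)^2,\qquad K_l(i,j)=P_l(i,j)\frac{e(j)}{e(i)},\qquad x_l(i)=\frac{X_i^{(l)}B_l}{e(i)}.$$
The $K_l$ are stochastic and preserve $\pi$. Multiplication by $e$ is an isometry from $L^2(\pi)$ to $\mathbb R^{I_m}$ that carries $K_l$ to $P_l$. So the product of the $K_l$ has norm at most $\lambda_{1:L}\le1$ on mean-zero functions. By (2), the sequence $(x_l)$ is contracting.

Summed over the blocks, $V_l$ equals $d_{\mathcal M}(X^{(l)}B_l)^2$. Lemma 2 with $n=\log N_e$ and Lemma 3 now give (b) for $L\ge2$, after letting $b\downarrow S$. For $L=1$, it is (a). ∎

Corollary 1 follows by applying these bounds to successive groups of the same contracting sequence.

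## B Proof of Theorem 2

We first show that ReLU MLPs realize contracting sequences. We then construct the sequences.

### B.1 Realization by ReLU MLPs

Goujon (2026) proves the following. ReLU networks with biases, all of whose weight matrices have spectral norm at most one, approximate every 1-Lipschitz map between Euclidean spaces uniformly on compact sets.

**Lemma 4.** *Let $Y,Z\in\mathbb R^{N\times C}$ be non-negative, with $\|Z_i-Z_j\|\le a\|Y_i-Y_j\|$ for all $i,j$. Let $s>a\ge1$. For every sufficiently large width and constant $h$, some ReLU MLP whose weight norms have product at most $s$ maps $[Y,h\mathbf 1,0]$ to $[Z,h\mathbf 1,0]$.*

*Proof.* Discard repeated rows of $Y$, together with the corresponding rows of $Z$, and fix $a<a'<s$. For small $\eta>0$, the rows of $Z'=[Z,\eta I]$ are affinely independent and are an $a'$-Lipschitz image of the rows of $Y$.

By Kirszbraun's extension theorem and Goujon's theorem, a network with biases and weight norms at most one maps $Y$ arbitrarily close to $Z'/a'$. By affine independence, a close enough output can be sent exactly to $Z$ by an affine map whose linear part has norm less than $s$. Absorb this map into the last layer.

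Replace each affine map $x\mapsto xW+b$ by the linear map $(x,t)\mapsto(xW+tb/h,\ t)$. Its norm is at most $\max\{1,\|W\|\}+\|b\|/h$, so the product of the norms is at most $s$ for large $h$. The initial and final ReLUs act on non-negative entries and change nothing. Padding with zeros makes the weights square. ∎

Now take any contracting sequence for stochastic matrices $P_l$. Translate it so that all entries are non-negative, and apply Lemma 4 at each layer with a common width and a common $h$. These changes preserve $d_{\mathcal M}$, and each $s_l$ can be made at most $1+\varepsilon$. Rescaling the weights gives $s_l\le1$ and changes $d_{\mathcal M}(X^{(L)})$ by a factor arbitrarily close to one.

### B.2 Reduction to a Markov Chain

We build the examples from the output towards the input. Let $\zeta_0,\dots,\zeta_L$ be a Markov chain with $\zeta_t$ uniform on a finite set $A_t$. Suppose that maps $u_t,v_t$ from $A_t$ into a Euclidean space satisfy
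$$\|u_t(a)-u_t(a')\|\le\|v_t(a)-v_t(a')\|,\qquad v_t(\zeta_t)=\mathbb E[u_{t+1}(\zeta_{t+1})\mid\zeta_t].\tag{8}$$

Let $N$ be a common multiple of the $|A_t|$, and choose maps $\phi_t:[N]\to A_t$ with fibers of equal size. Define
$$P_{L-t}(i,i')=\frac{|A_{t+1}|}{N}\Pr\big(\zeta_{t+1}=\phi_{t+1}(i')\mid\zeta_t=\phi_t(i)\big),\qquad x_{L-t}=u_t\circ\phi_t .$$
These matrices are doubly stochastic, and $(x_l)$ is contracting by (8). The norm on $\mathbf 1^\perp$ of a product of consecutive matrices equals the maximal correlation between the corresponding two variables $\zeta_t$. We can add layers freely by inserting identity matrices. It therefore suffices to construct chains satisfying (8).

### B.3 One Round

A round merges pairs of orthogonal points while barely changing their norms. Each step unfolds a pair into a quadrilateral and then moves each vertex slightly towards a random neighbor.

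Let $A$ and $\Omega_0$ be finite sets, and let $a_0,a_1:\Omega_0\to A$ have fibers of equal size. We read the subscript of $a_j$ modulo 2. Suppose that, for uniform $\omega\in\Omega_0$ and every mean-zero $f$ on $A$,
$$\mathbb E f(a_0(\omega))f(a_1(\omega))\le\gamma\,\mathbb Ef^2 .$$

**Lemma 5.** *Let $k\geq8$. There is a chain of $k+1$ steps satisfying (8) with the following properties.*

1. *$A_0=A$, $|A_{k+1}|=4^k|\Omega_0|$, and every $|A_t|$ divides $|A_{k+1}|$.*
2. *The values of $u_0=v_0$ are orthonormal.*
3. *The values of $v_{k+1}$ are orthogonal, with a common squared norm at most $1+33/k$.*
4. *The squared maximal correlation of $\zeta_0$ and $\zeta_{k+1}$ is at most $(1+\gamma)/2$.*

*Proof.* **The chain.** Let $E$ be the set of four edges of the cycle $\mathbb Z_4$, and let $\Omega_t=\Omega_0\times E^t$. We call its elements *labels*. Put $A_{t+1}=\Omega_t\times\mathbb Z_4$ for $0\le t\le k$.

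From $a\in A$, move to a uniform pair $(\omega,j)$ with $a_j(\omega)=a$. From $(\omega,j)$, choose a uniform sign $\eta$ and, independently, a uniform $j'\in\mathbb Z_4$ with the parity of $j$. Move to
$$\big((\omega,\{j,j+\eta\}),\ j'\big).$$
The map sending $(j,\eta)$ to the edge $\{j,j+\eta\}$ and the parity of $j$ is a bijection. Hence all marginals are uniform, and the new state determines $(\omega,j,\eta)$.

**The points.** For $0\le t\le k$, set
$$\rho_t=1-\frac tk,\qquad\alpha_t=\min\{\rho_t,\tfrac12\},\qquad\beta_t^2=\frac{\rho_t^2-\alpha_t^2}2,\qquad n_t^2=\Big(1+\frac6k\Big)^2+\frac{16t}{k^2}.$$
Let $R_t^2=n_t^2-\alpha_t^2-\beta_t^2$. For $t<k$, define
$$\epsilon_t=\alpha_t-\sqrt{\alpha_t^2-\rho_t^2+\rho_{t+1}^2}.$$
If $\alpha_t=\rho_t$, then $\epsilon_t=1/k$. Otherwise $\rho_t^2-\rho_{t+1}^2\le2/k\le\alpha_t^2$. In both cases, $\epsilon_t$ is real and $0\le\epsilon_t\le4/k$.

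Give each label $\omega$ its own copy $H_\omega$ of $\mathbb R\times\mathbb C\times\mathbb R$, with all copies orthogonal. Take $u_0=v_0$ orthonormal and $u_1(\omega,j)=v_0(a_j(\omega))$. For $\omega\in\Omega_t$, put
$$v_{t+1}(\omega,j)=\big(R_t,\ \mathrm i^j\alpha_t,\ (-1)^j\beta_t\big)\in H_\omega ,$$
where $\mathrm i$ is the imaginary unit. For $t<k$, at a state reached from $(\omega,j)$ with sign $\eta$, put
$$u_{t+2}=\big(R_t,\ \mathrm i^j(\alpha_t+\mathrm i\eta\epsilon_t),\ (-1)^j\beta_t\big)\in H_\omega .$$
Averaging over $\eta$ gives the identity in (8).

**The distances.** We check the inequality in (8) for two states in $A_{t+2}$.

- *Same label and same parity.* Their $u$-values coincide.
- *Same label and opposite parity.* They come from $(j,+1)$ and $(j+1,-1)$ for some $j$. Their squared $u$-distance is $2(\alpha_t-\epsilon_t)^2+4\beta_t^2=2\rho_{t+1}^2$. This equals their squared $v$-distance.
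- *Different labels.* Their $v$-distance is $\sqrt2\,n_{t+1}$. If their previous labels differ, their $u$-distance is $\sqrt{2(n_t^2+\epsilon_t^2)}\le\sqrt2\,n_{t+1}$. Otherwise it is at most
$$\max\{\sqrt2\rho_t,2\alpha_t\}+2\epsilon_t\le\sqrt2+8/k\le\sqrt2\,n_{t+1}.$$

In $A_1$, states with the same label and parity again have equal $u$-values. All other pairs have $u$-distance at most $\sqrt2$ and $v$-distance at least $\sqrt2$.

**The last step.** Since $\rho_k=0$, both $u_{k+1}$ and $v_{k+1}$ depend only on the label. We therefore discard the last coordinate and take $A_{k+1}=\Omega_k$. The values of $v_{k+1}$ are orthogonal, with squared norm $n_k^2\le1+33/k$.

Parity is conserved along the chain. By uniformity of the marginals, it is independent of the final label. Given $\zeta_{k+1}$, with first component $\omega\in\Omega_0$, the starting point is therefore $a_0(\omega)$ or $a_1(\omega)$ with equal probability. For mean-zero $f$,
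$$\mathbb E\big(\mathbb E[f(\zeta_0)\mid\zeta_{k+1}]\big)^2=\tfrac14\,\mathbb E\big(f(a_0)+f(a_1)\big)^2\le\tfrac{1+\gamma}2\,\mathbb Ef^2.\qquad∎$$

*Proof of Theorem 2.* (a) Take $|A|=2^k$ and $\Omega_0=A\times A$, with $a_0,a_1$ the coordinate maps. Then $\gamma=0$ and $|A_{k+1}|=16^k$. The ratio of output to input squared distance is
$$\frac{\operatorname{Var}u_0(\zeta_0)}{\operatorname{Var}u_{k+1}(\zeta_{k+1})}\ge\frac{1-2^{-k}}{1+33/k}>1-\frac{35}k .$$
Sections B.1 and B.2 give the network.

(b) For every $q$, there is an 8-regular multigraph on $q^2$ vertices whose second eigenvalue is at most $5\sqrt2$ (the Margulis–Gabber–Galil graph; Hoory et al., 2006, Section 8). When $|A|$ is a square, let $\Omega_0$ list each directed edge of this graph twice, with $a_0,a_1$ its endpoints. Then $\gamma=5\sqrt2/8$, so $(1+\gamma)/2<0.95$. The final set has size $4^{k+2}|A|$, which is again a square.

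Start with $|A|=4^k$ and concatenate $m=\lfloor k/100\rfloor$ rounds. Scale each round to match the orthogonal configuration that ends the previous one. We may take $N=4^{k+(k+2)m}\le\exp(k^2)$. The variance ratio is at least $(1-4^{-k})(1+33/k)^{-m}>1/2$. Pad each round to $T$ layers and apply Section B.1. ∎

## C Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $Y,Y'$ be matrices with $C$ columns and the same, arbitrary, number of rows. Put $D=Y-Y'$ and $E=F_l(Y)-F_l(Y')$. The pairs $(G,H)=(D^\top D,E^\top E)$ form a convex cone $\mathcal C_l$, because rows can be stacked and rescaled.

Fix $\eta>0$. Let $\alpha$ be the supremum of $\operatorname{tr}H_L$ over $(G_l,H_l)\in\mathcal C_l$, subject to
$$\operatorname{tr}G_1\le1,\qquad G_{l+1}\preceq H_l+\eta I\quad(l<L).$$
The supremum is finite, and zero satisfies these inequalities strictly. Lagrange duality gives $t\ge0$ and $R_1,\dots,R_{L-1}\succeq0$ such that, with $R_0=tI$ and $R_L=I$,
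$$t+\eta\sum_{l=1}^{L-1}\operatorname{tr}R_l+\sum_{l=1}^L\big[\operatorname{tr}(R_lH_l)-\operatorname{tr}(R_{l-1}G_l)\big]\le\alpha$$
throughout the cones. Thus every bracket is non-positive, and $t\le\alpha$. The matrices $B_l=R_l^{1/2}$ satisfy (2), so $\alpha\ge S^2$.

Choose feasible $Y_l,Y_l'$ with $\|E_L\|_{\mathrm F}^2\ge S^2-\eta$. The constraint $D_l^\top D_l\preceq E_{l-1}^\top E_{l-1}+\eta I$ gives matrices $K_l,K_l'$ of norm at most one with
$$D_l=K_lE_{l-1}+\sqrt\eta\,K_l'\qquad(l\ge2).$$
Append to both $Y_l$ and $Y_l'$ the same $C$ rows, whose images under $F_l$ form a basis. Extend $K_l$ by zeros.

Form groups of nodes $0,\dots,L$. Group $l$ has a pair of nodes for each row of $Y_l$, and group 0 is a copy of group 1. Let $U$ be spanned by the indicators of the pairs. Up to a factor $\sqrt2$, the sums and differences within pairs are orthonormal coordinates on $U$ and $U^\perp$.

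Let $P_1$ copy group 0 to group 1. For $l\ge2$, let $P_l$ map group $l-1$ to group $l$ as follows. On differences it acts by $K_l$. On sums it reads only the $C$ basis rows and outputs $Y_l+Y_l'$. Add the transposed block to each $P_l$ to make it symmetric. Then Assumptions 1 and 2 hold and $\lambda_l\le1$.

Place $(Y_1,Y_1')$ on group 0 and zero elsewhere. By induction, only group $l$ is non-zero after the $l$-th aggregation. Its sums and appended rows are exact, and its differences are $D_l+O(\sqrt\eta)$ in Frobenius norm. The implied constant depends only on $C$, $L$ and the Lipschitz constants.

Hence $\sqrt2\,d_{\mathcal M}(X^{(0)})\le1$ and $\sqrt2\,d_{\mathcal M}(X^{(L)})\ge S-O(\sqrt\eta)$. Rescale the input and take $\eta$ small. ∎

*Proof of Proposition 2.* Only the second bound needs proof. We use Schur's test. Take entrywise positive matrices $A_l\ge|W_l|$, and let $b=\|A_1\cdots A_L\|$. Let the row vector $u$ and the column vector $v$ be positive unit singular vectors of this product for the value $b$. Put
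$$u_l=uA_1\cdots A_l,\qquad v_l=A_{l+1}\cdots A_Lv,\qquad B_l^2=b\operatorname{diag}\big(v_l(j)/u_l(j)\big).$$
Then $B_0=bI$ and $B_L=I$. By Cauchy–Schwarz,
$$(zW_l)_j^2\le u_l(j)\sum_iA_l(i,j)\,\frac{z_i^2}{u_{l-1}(i)}.$$
Multiplying by $b\,v_l(j)/u_l(j)$ and summing over $j$ gives $\|zW_lB_l\|\le\|zB_{l-1}\|$. Since $B_l$ is diagonal and $\sigma$ is 1-Lipschitz in each coordinate, (2) holds. Let $A_l\to|W_l|$. ∎

## D Proof of Theorem 3

Fix matrices satisfying (2) with $B_0=bI$. The maps $x_l(i)=X_i^{(l)}B_l$ form a contracting sequence for $K_l=P_l$. Start the chain of Appendix A with $\xi_L$ uniform.

Consider one group of $\tau$ layers, renumbered $1,\dots,\tau$, and define $Q$ and $\nu_i$ for this group. Let
$$p_i(z)=\Pr(\xi_0=z,\ Q\le16\nu_i\mid\xi_\tau=i).$$
By Markov's inequality, the restriction on $Q$ removes mass at most $1/8$. The mixing hypothesis therefore gives $\sum_z\min\{p_i(z),p_j(z)\}\ge1/4$. By Cauchy–Schwarz,
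$$\sum_zp_i(z)p_j(z)\ge\frac1{16N}.$$
For any $v>16(\nu_i+\nu_j)$, the left side is at most the probability in (5). Hence
$$\|x_\tau(i)-x_\tau(j)\|^2\le64(\nu_i+\nu_j)\log(16N).$$

Average over independent $i,j$ with the law of $\xi_\tau$, and use (4). We obtain $V_\tau\le64\log(16N)(V_0-V_\tau)$, and thus
$$V_\tau\le \exp\left(-\frac1{65\log(16N)}\right)V_0 .$$

Multiply these bounds over all complete groups. By (4), the remaining layers do not increase $V_l$. In the original numbering, $d_{\mathcal M}(X^{(L)})^2=NV_L$. If $\bar x$ is the uniform average of $x_0$, then
$$V_0\le\max_i\|x_0(i)-\bar x\|^2\le b^2d_{\mathcal M}(X^{(0)})^2.$$
Letting $b\downarrow S$ completes the proof. ∎

## E Proof of Theorem 4

All limits below are in probability. Let $A$ be the adjacency matrix with its diagonal replaced by independent Bernoulli($p$) entries, and put
$$Z=\frac{A-p\mathbf 1\mathbf 1^\top}{\sqrt{Np(1-p)}}.$$
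We use the following facts about matrices with bounded i.i.d. centered entries. Here $m\ge1$ is fixed and $c_m$ is the $m$-th Catalan number.

- $\|Z\|\to2$ (Geman, 1980).
- $\|Z^m\|\le m+1+o(1)$ (Bai and Yin, 1986).
- $N^{-1}\mathbf 1^\top Z^m\mathbf 1\to0$ (Tao, 2013).
- $N^{-1}\mathbb E\operatorname{tr}(Z^\top Z)^m\to c_m$ (the Marchenko–Pastur moments).

**Lemma 6.** *We have $\max_{i,j}|((Z^\top Z)^m)_{ij}-c_m\delta_{ij}|\to0$, and likewise for $ZZ^\top$.*

*Proof.* By exchangeability, an off-diagonal entry has second moment at most $\mathbb E\operatorname{tr}(Z^\top Z)^{2m}/(N(N-1))=O(1/N)$. A diagonal entry has mean $c_m+o(1)$.

The variance of a diagonal entry is a sum over pairs of closed walks of length $2m$ from a fixed vertex of the complete bipartite graph. Each term is $O(N^{-2m})$. It vanishes unless the walks share an edge and together use each of their edges at least twice.

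Such a pair visits at most $2m$ further vertices. Equality would require a tree with every edge used exactly twice. This is impossible, since two closed walks use a shared edge of a tree at least four times. Hence the variance is $O(1/N)$.

Polynomials of bounded degree in independent Bernoulli($p$) variables satisfy $\|f\|_6\le c\|f\|_2$, where $c$ depends only on $p$ and the degree (O'Donnell, 2014, Chapter 10). So the off-diagonal and centered diagonal entries have sixth moments $O(N^{-3})$. A union bound finishes the proof. ∎

*Proof of Theorem 4.* By Hoeffding's inequality, all degrees are $Np(1+o(1))$ and $\max_i|(Z\mathbf 1)_i|=o(\sqrt N)$. It follows that
$$\|s_0P\Pi-Z\Pi\|\to0.\tag{9}$$

(a) By (9), $\lambda_l\le(2+o(1))/s_0$. Apply Theorem 1(a).

(b) Let $X=\Pi(Z^\top Z)^m$. By Lemma 6, the squared distances between distinct rows of $X$ are $2c_{2m}+o(1)$, uniformly.

The rows of $Z(I-\Pi)$ have norm $o(1)$, uniformly. By (9), the rows of $s_0PX$ are therefore within $o(1)$ of those of $Z(Z^\top Z)^m$. The Gram matrix of the latter rows is $(ZZ^\top)^{2m+1}$. So the squared distances between distinct rows of $s_0PX$ are $2c_{2m+1}+o(1)$.

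Since $c_{2m+1}/c_{2m}\to4$, we can fix $m$ so large that, with probability tending to one,
$$\|X_i-X_j\|\le\frac{(1+\varepsilon/2)s_0}{2}\,\|(PX)_i-(PX)_j\|\quad\text{for all }i,j.$$
Translate $X$ to make it non-negative, and apply Lemma 4 to the pair $PX$, $X$. The resulting layer fixes $[X,h\mathbf 1,0]\notin\mathcal M$.

(c) Write $\Pi=I-J$, where $J=\mathbf 1\mathbf 1^\top/N$, and expand $(Z\Pi)^m$. Every term with two or more factors $J$ contains $JZ^aJ$ for some $a\ge1$, and so has norm $o(1)$. The remaining terms give
$$\|(Z\Pi)^m\|\le(m+1)+m(m+1)^2+o(1).$$
Take $m$ large and use (9). The spectral radius of $P\Pi$ is then at most $(1+\varepsilon)/s_0$ with probability tending to one. Since $\Pi P^L=\Pi(P\Pi)^L$, a linear network satisfies
$$d_{\mathcal M}(X^{(L)})\le\|(P\Pi)^L\|\prod_l\|W_l\|\;d_{\mathcal M}(X^{(0)}).$$
This decays exponentially because $(1-\varepsilon)(1+\varepsilon)<1$. ∎
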